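# WHICH CONJUGATE GRADIENT METHODS OF THE PRP-HS-LS FAMILY CONVERGE UNDER THE MODIFIED STRONG WOLFE-POWELL LINE SEARCH AND THE DESCENT CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wei, Li and Qi proved that the Polak-Ribière-Polyak (PRP) method with their modified strong Wolfe-Powell line search is globally convergent as long as it produces descent directions. They conjectured the same for the Liu-Storey (LS) method and asked about the Hestenes-Stiefel (HS) method. We consider every formula whose denominator is a fixed convex combination of the PRP, HS and LS denominators. For $C^2$ functions with a bounded level set, their theorem extends to such a formula if and only if the PRP weight is positive and at least the HS weight. In particular, the conjecture is false and the answer to the question is negative. For LS we find the exact amount of negative curvature at which failure begins. For HS we give one convex polynomial on which, from an open set of starting points, every sequence of acceptable step lengths leads to a nonstationary limit.

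## 1. INTRODUCTION

Conjugate gradient methods store only a few vectors, and are therefore a standard tool for large instances of the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

Let $g$ be the gradient of $f$, and write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Without restarts, the iteration is

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$

Three classical choices of $\beta_{k+1}$ have the same numerator:

$$\beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\ \ [10,11],\qquad \beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\ \ [8],\qquad \beta^{LS}_{k+1}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k}\ \ [9].$$

They are the vertices of the family

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{\Theta_k},\qquad \Theta_k=\gamma_1\|g_k\|^2+\gamma_2\,d_k^Ty_k-\gamma_3\,g_k^Td_k,\tag{1.3}$$

where $\gamma_i\ge0$ and $\gamma_1+\gamma_2+\gamma_3=1$. This is part of the three-parameter family of Dai and Yuan [4]. Chen and Sun [1] studied it with a closed-form step length.

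Powell [12] showed that the PRP method can cycle away from stationary points under exact line searches, where all the formulas (1.3) agree. Dai [2] and Diao [5] gave further nonconvex examples that apply to the HS method, the latter for arbitrary strong Wolfe constants. Convergence can be recovered by truncating $\beta_k$ at zero under a sufficient descent condition (Gilbert and Nocedal [6]), or, for PRP, by a special line search (Grippo and Lucidi [7]). With a closed-form step length, Sun and Zhang [13] proved convergence of PRP for general functions and of HS for strongly convex ones.

Wei, Li and Qi [14] instead imposed the strong Wolfe-Powell conditions on

$$\varphi_k(t)=f(x_k+td_k)+\frac\mu2t^2\|d_k\|^2 .$$

**The modified strong Wolfe-Powell line search (MSWP).** Given $\mu>0$, $\alpha\in(0,\frac12)$ and $\lambda\in(\alpha,1)$, find $t_k>0$ with

$$\varphi_k(t_k)\le\varphi_k(0)+\alpha t_k\varphi_k'(0),\tag{1.4}$$

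$$|\varphi_k'(t_k)|\le\lambda|\varphi_k'(0)|.\tag{1.5}$$

For a bounded level set and a Lipschitz gradient, they proved that PRP with MSWP gives $\liminf\|g_k\|=0$ whenever $g_k^Td_k\le0$ for all $k$ [14, Theorem 3.5]. They conjectured that this remains true for LS [14, Remark 3.2], and asked whether HS with MSWP converges [14, Remark 3.3]. To our knowledge both problems have remained open. The examples in [2, 5, 12] do not decide them, because their steps stay bounded away from zero, whereas (1.4) forces $s_k\to0$ when $f$ is bounded below.

Our aim is to determine how far the theorem of Wei, Li and Qi extends. For arbitrary $\mu,\alpha,\lambda$ we prove the following.

1. For $C^2$ functions with a bounded level set, descent and MSWP guarantee $\liminf\|g_k\|=0$ for the formula (1.3) if and only if
$$\gamma_1>0\quad\text{and}\quad\gamma_2\le\gamma_1.\tag{1.6}$$
For all other weights, the iterates can converge to a nonstationary point of a coercive $C^\infty$ function of two variables.

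2. Under the same hypotheses, LS converges if $\nabla^2f\succeq-\ell I$ for some $\ell<\mu$. It can fail when $\nabla^2f\succeq-\mu I$.

3. HS fails on the convex polynomial $\frac16(x^{(1)}+x^{(2)})^6+\frac14(x^{(2)})^4$ from an open set of starting points, whichever MSWP steps are taken. Each of these runs even satisfies, for some $c>0$, the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2.\tag{1.7}$$

Section 2 states the algorithm and some identities. Section 3 contains the convergence results, and Section 4 the counterexamples. Section 5 records what remains undecided.

## 2. ALGORITHM AND ITS PROPERTIES

**Algorithm 1** (formula (1.3) with MSWP).

Step 0: Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$. Otherwise take any $t_k>0$ satisfying (1.4) and (1.5).

Step 2: Compute $x_{k+1}$, $\beta_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3).

Step 3: Increase $k$ by one and return to Step 1.

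A *descent run* is an infinite run with $g_k^Td_k<0$ and $\Theta_k\ne0$ for all $k$. If $f$ is bounded below and $g_k^Td_k<0$, an MSWP step exists, by the usual existence theorem for strong Wolfe steps applied to $\varphi_k$.

Put $W(r)=\gamma_1+(1-\gamma_1)r$ and

$$r_k=\frac{-g_k^Td_k}{\|g_k\|^2},\quad q_k=\frac{-g_k^Td_k}{\|d_k\|},\quad \varepsilon_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\quad h_k=\frac{s_k^Ty_k}{\|s_k\|^2},\quad\theta_k=\frac{\|s_k\|}{q_k}.$$

Since $\varphi_k'(t_k)/|\varphi_k'(0)|=(h_k+\mu)\theta_k-1$, condition (1.5) says that

$$1-\lambda\le(h_k+\mu)\theta_k\le1+\lambda.\tag{2.1}$$

Following an idea of Dai and Yuan [3], we express $\beta_{k+1}$ through the slope of the new direction.

**Lemma 2.1.** *In a descent run, the numbers $X_k=\|d_k\|/(\|g_k\|^2W(r_k))$ satisfy*

$$W(r_{k+1})X_{k+1}\le|\gamma_2(r_{k+1}-1)+\varepsilon_k|\,X_k+\frac1{\|g_{k+1}\|}.\tag{2.2}$$

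*If $r_{k+1}\le\frac12$, the last term can be omitted.*

*Proof.* By (1.2) and (1.3),

$$\Theta_k=\|g_k\|^2W(r_k)+\gamma_2g_{k+1}^Td_k,\qquad \beta_{k+1}g_{k+1}^Td_k=(1-r_{k+1})\|g_{k+1}\|^2.\tag{2.3}$$

Inserting these in $\beta_{k+1}\Theta_k=\varepsilon_k\|g_{k+1}\|^2$ gives

$$\|\beta_{k+1}d_k\|=\|g_{k+1}\|^2\,|\gamma_2(r_{k+1}-1)+\varepsilon_k|\,X_k .$$

The triangle inequality now gives (2.2). The last assertion follows from the identity $\|d_{k+1}\|^2=\|\beta_{k+1}d_k\|^2+(2r_{k+1}-1)\|g_{k+1}\|^2$. $\square$

## 3. GLOBAL CONVERGENCE

We use the assumptions of [14].

**Assumption A.** The set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

**Assumption B.** The gradient is Lipschitz continuous on $\Omega$, with constant $L$.

For $f\in C^2(\mathbb R^n)$, Assumption A implies Assumption B. The first lemma is contained in [14].

**Lemma 3.1.** *Under Assumptions A and B, the sequences $\|s_k\|$, $\|y_k\|$ and $q_k$ of a descent run are square summable.*

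*Proof.* By (1.4), $\frac\mu2\|s_k\|^2\le f(x_k)-f(x_{k+1})$. Also $\|y_k\|\le L\|s_k\|$, and (2.1) gives $q_k\le(L+\mu)\|s_k\|/(1-\lambda)$. $\square$

**Lemma 3.2.** *Let Assumptions A and B hold and let $\gamma_1>0$. If $\inf_k\|g_k\|>0$ in a descent run, then $X_k\to\infty$.*

*Proof.* Suppose that $X_k$ is bounded along a subsequence, and take limits along it. We have $r_k/W(r_k)=q_kX_k\to0$, so $r_k\to0$ and $d_k$ is bounded. Hence $\Theta_k\ge\gamma_1\|g_k\|^2-\|d_k\|\|y_k\|$ is eventually bounded away from zero, and $\beta_{k+1}d_k\to0$. It follows that $q_{k+1}-\|g_{k+1}\|\to0$, contrary to Lemma 3.1. $\square$

**Theorem 3.3.** *Let Assumptions A and B and condition (1.6) hold. If $\gamma_1=\gamma_2=\frac12$, assume also that $f\in C^2(\mathbb R^n)$. Then every descent run satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose not. Then $\|g_k\|$ lies between two positive constants, $\|g_{k+1}\|/\|g_k\|\to1$, $\varepsilon_k\to0$ and $X_k\to\infty$. Throughout the proof, indices are sufficiently large. Define

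$$c(r)=W(r)-\gamma_2|r-1|=(\gamma_1-\gamma_2)+\gamma_3r+2\gamma_2\min\{r,1\}\ge0 .$$

By (2.2),

$$\frac{X_{k+1}}{X_k}\le1-\frac{c(r_{k+1})-\eta_k}{W(r_{k+1})},\qquad \eta_k=|\varepsilon_k|+\frac1{\|g_{k+1}\|X_k}\to0.\tag{3.1}$$

*Case 1: $\gamma_1>\gamma_2$.* Then (3.1) gives $X_{k+1}\le X_k$, a contradiction.

*Case 2: $\gamma_1=\gamma_2=\gamma$.* If $r_{k+1}\le\frac12$, the last assertion of Lemma 2.1 and the Cauchy-Schwarz and Bernoulli inequalities give

$$\frac{X_{k+1}}{X_k}\le1-\frac{\varepsilon_k}\gamma\le1+\frac1\gamma\Big(\frac{\|g_k\|}{\|g_{k+1}\|}-1\Big)\le\Big(\frac{\|g_k\|}{\|g_{k+1}\|}\Big)^{1/\gamma}.\tag{3.2}$$

*Case 2.1: $\gamma_3>0$.* For $r>\frac12$ we have $c(r)\ge\gamma+\gamma_3r\ge\gamma_3W(r)$. Thus $r_{k+1}>\frac12$ implies $X_{k+1}/X_k\le1-\gamma_3+o(1)$. Together with (3.2), this shows that $X_k\|g_k\|^{1/\gamma}$ is eventually nonincreasing, a contradiction.

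*Case 2.2: $\gamma=\frac12$.* Since $\|d_{k+1}\|\to\infty$ and $d_{k+1}+g_{k+1}$ is parallel to $d_k$, the angle between the lines $\mathbb Rd_k$ and $\mathbb Rd_{k+1}$ tends to zero. As $f\in C^2$ and $s_k\to0$, we obtain

$$h_{k+1}-h_k\to0.\tag{3.3}$$

Put $R=12/(1-\lambda)$. We claim that if $X_{j+1}\ge X_j/2$, then

$$r_j\le1/R\ \Rightarrow\ h_j\le-\tfrac34\mu,\qquad\qquad r_j\ge R\ \Rightarrow\ h_j\ge-\tfrac16\mu.\tag{3.4}$$

Let $\omega_j=h_j\theta_j$, so that $\Theta_j=\frac12\|g_j\|^2(1+r_j\omega_j)$. From (1.2) and $W\ge\frac12$,

$$\frac{X_j}2\le X_{j+1}\le\frac2{\|g_{j+1}\|}+\frac{2|\varepsilon_j|(1+r_j)}{|1+r_j\omega_j|}X_j .$$

Therefore $|1+r_j\omega_j|\le8|\varepsilon_j|(1+r_j)$. This gives $\omega_j\le-R/2\le-6$ when $r_j\le1/R$, and $\omega_j\ge-2/R$ when $r_j\ge R$. By (2.1), $h_j/\mu=\omega_j/(\vartheta-\omega_j)$ for some $\vartheta\in[1-\lambda,1+\lambda]$, and the denominator equals $\mu\theta_j>0$. The claim follows.

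Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,-\frac23\mu]$ and to $0$ on $[-\frac13\mu,\infty)$. Put

$$Z_k=X_k\|g_k\|^{2\chi(h_k)}.$$

Then $Z_k\to\infty$, and (3.3) gives $Z_{k+1}/Z_k=(1+o(1))X_{k+1}/X_k$.

If $X_{k+2}<X_{k+1}/2$, then $Z_{k+2}\le Z_k$, because $X_{k+1}\le(1+o(1))X_k$ by (3.1). Otherwise (3.4) applies with $j=k+1$, and there are three possibilities.

- If $r_{k+1}\le1/R$, then $\chi(h_k)=\chi(h_{k+1})=1$, and (3.2) gives $Z_{k+1}\le Z_k$.
- If $r_{k+1}\ge R$, then $\chi(h_k)=\chi(h_{k+1})=0$ and $c(r_{k+1})=1$, and (3.1) gives $Z_{k+1}\le Z_k$.
- If $1/R<r_{k+1}<R$, then $c(r_{k+1})/W(r_{k+1})\ge1/R$, and (3.1) again gives $Z_{k+1}\le Z_k$.

Hence $\min\{Z_{k+1},Z_{k+2}\}\le Z_k$ for all large $k$. This produces a bounded subsequence of $Z_k$, a contradiction. $\square$

The LS formula violates (1.6), but it converges if $\mu$ exceeds the negative curvature of $f$.

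**Theorem 3.4.** *Let Assumptions A and B hold and let $\gamma_3=1$. Suppose that $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell<\mu$. Then every descent run satisfies $\sum_k\|g_k\|^2<\infty$.*

*Proof.* Since $h_k\ge-\ell$, (2.1) gives $\theta_k\le(1+\lambda)/(\mu-\ell)$. With $C=L(1+\lambda)/(\mu-\ell)$,

$$\|\beta_{k+1}d_k\|=|g_{k+1}^Ty_k|/q_k\le C\|g_{k+1}\|.$$

The identity $\|g_{k+1}\|^2=-g_{k+1}^Td_{k+1}+\beta_{k+1}g_{k+1}^Td_k$ now yields

$$\|g_{k+1}\|\le(1+C)q_{k+1}+C(q_k+\|y_k\|),$$

and Lemma 3.1 completes the proof. $\square$

## 4. COUNTEREXAMPLES

Condition (1.6) fails in three situations: $\gamma_1<\gamma_2<1$, the LS formula, and the HS formula. We treat them in this order. Auxiliary notation is local to each proof.

Multiplying $f$ and $\mu$ by the same positive number does not change the possible sequences $x_k$. We therefore take $\mu=1$ in the proofs of Subsections 4.1 and 4.2.

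### 4.1. The formulas with $\gamma_1<\gamma_2<1$

Identify $\mathbb R^2$ with $\mathbb C$, and write a direction as $d=-wg$. Then $\operatorname{Re}w=-g^Td/\|g\|^2$. The next lemma, valid for all weights, finds the gradient that produces a prescribed next value of $w$.

**Lemma 4.1.** *Let $g\ne0$ and $d=-wg$. Let $w$ and $w'\neq1$ have positive real parts $r$ and $r'$, and put*

$$\zeta=\frac w{w'-1},\qquad\beta=\frac{W(r)+\operatorname{Re}\zeta}{(1+\gamma_2(r'-1))|\zeta|^2},\qquad g'=\beta\zeta g .$$

*Assume that*

$$\beta(r'-1)>0,\qquad W(r)\ne\gamma_2(r'-1)\operatorname{Re}\zeta.\tag{4.1}$$

*Then formula (1.3), applied to $g,d,g'$, is defined and equals $\beta$, and the new direction is $-w'g'$. Moreover, $t=-g'^Td/\|d\|^2$ is positive. The step*

$$s=td=(1-r')\beta|\zeta|^2g/\bar w\tag{4.2}$$

*is the orthogonal projection of $-g'$ onto the line $\mathbb R(w'-1)g'$.*

*Proof.* We have $\beta d=(1-w')g'$. This gives the new direction and the line $\mathbb Rd$. It also gives $g'^Td=(1-r')\beta|\zeta|^2|g|^2<0$, and hence (4.2). By the first identity in (2.3) and the definition of $\beta$,

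$$\frac\Theta{|g|^2}=W(r)-\gamma_2(r'-1)\beta|\zeta|^2=\beta|\zeta|^2-\operatorname{Re}\zeta=\frac{W(r)-\gamma_2(r'-1)\operatorname{Re}\zeta}{1+\gamma_2(r'-1)}\ne0 .$$

Finally, $g'^T(g'-g)=\beta(\beta|\zeta|^2-\operatorname{Re}\zeta)|g|^2=\beta\Theta$. $\square$

If $f$ has the gradients $g$ and $g'$ at the two ends of this step, then $\varphi'(t)=0$, so (1.5) holds.

**Theorem 4.2.** *Let $\gamma_1<\gamma_2<1$. For any $\mu,\alpha,\lambda$ there are a coercive $f\in C^\infty(\mathbb R^2)$ with bounded Hessian and a descent run that satisfies (1.7) and converges to a nonstationary point.*

*Proof. The iterates with $k\ge3$.* Since $\gamma_2>\gamma_1$, we can fix $r\in(0,1)$ so small that

$$B=\gamma_2(1-r)/W(r)>1.$$

Put $m=(1-r)/B=W(r)/\gamma_2$. Then $m>r$, because $W(r)\ge r$ and $\gamma_2<1$.

For small real $z\ne0$, let $w(z)=r-i/z$, and apply Lemma 4.1 to $w=w(z)$ and $w'=w(-z/B)$. We find

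$$\zeta=-\frac1B\,\frac{1+irz}{1+imz},\qquad\beta=-B+O(z^2),\qquad\gamma_2(r-1)\operatorname{Re}\zeta=W(r)\frac{1+rmz^2}{1+m^2z^2}.$$

Thus (4.1) holds. Moreover $g'=\Lambda(z)g$ and $s=S(z)g$, where $\Lambda$ and $S$ are rational functions with

$$\Lambda(z)=1-i(m-r)z+O(z^2),\qquad S(z)=imz+O(z^2).$$

Since $B>1$, the functions

$$G(z)=\prod_{j\ge0}\Lambda\big((-B)^{-j}z\big)^{-1},\qquad P(z)=-\sum_{j\ge0}(SG)\big((-B)^{-j}z\big)$$

are analytic near $0$. They satisfy

$$G(-z/B)=\Lambda(z)G(z),\qquad P(-z/B)=P(z)+S(z)G(z),$$

$$G(z)=1+\frac{i(m-r)B}{B+1}z+O(z^2),\qquad P(z)=-\frac{imB}{B+1}z+O(z^2).$$

Fix a small $z_2>0$ and let $z_{k+1}=-z_k/B$. For $k\ge3$, the data

$$x_k=P(z_k),\qquad g_k=G(z_k),\qquad d_k=-w(z_k)g_k$$

obey (1.2), (1.3) and (1.5). They have $r_k=r$, $x_k\to0$ and $g_k\to1$.

*The function near the limit.* Write $x=u+iv$. Near $0$, the curve traced by $P(z)$ for real $z$ is a smooth graph $u=\chi(v)$ with $\chi(0)=\chi'(0)=0$. Along it, write $G=G_1(v)+iG_2(v)$. Then $G_2'(0)=r/m-1$. Define, near $0$,

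$$f(u,v)=G_1(v)\big(u-\chi(v)\big)+\int_0^v(G_1\chi'+G_2).$$

This function has gradient $G(z)$ at $P(z)$, and $f_{vv}(0)=r/m-1$.

As $z_k\to0$, the line $\mathbb Rd_k$ tends to the $v$-axis. Hence $\varphi_k''/\|d_k\|^2\to r/m>0$ uniformly on $[0,t_k]$. Since $\varphi_k'(t_k)=0$,

$$\frac{\varphi_k(t_k)-\varphi_k(0)}{t_k\varphi_k'(0)}\to\frac12>\alpha .$$

So (1.4) holds for all $k\ge3$ if $z_2$ is small enough.

*The first two steps.* Let $w_1=1$, $w_2=2+iY$ and $w_3=w(z_3)$. Since $w_3$ is not real, we can let $|Y|\to\infty$ with the sign for which $\zeta_2=w_2/(w_3-1)$ has $\operatorname{Re}\zeta_2\to-\infty$. Then (4.1) holds for the pair $(w_2,w_3)$. It also holds for $(w_1,w_2)$, where $W(1)=1$ and $0<\operatorname{Re}\zeta<1$. Reading Lemma 4.1 backwards from $(x_3,g_3)$ determines $(x_2,g_2)$ and $(x_1,g_1)$, with $d_1=-g_1$.

The step $s_2$ is the projection of $-g_3$ onto $\mathbb R(w_3-1)g_3$. It does not depend on $w_2$, so $x_2=P(z_2)$. The ratio $|\zeta_2|/|\operatorname{Re}\zeta_2|$ stays bounded as $|Y|\to\infty$, and therefore so does $g_2$. Hence $\|s_1\|=|g_2|/|1+iY|\to0$. For large $|Y|$, the points $x_1$ and $x_2$ are thus distinct and lie outside the compact set $E=\{0,x_3,x_4,\dots\}$.

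Extend $f$ smoothly, without changing it near $E$, so that it equals $\|x\|^2$ outside a ball. Then alter it in two small disjoint discs about $x_2$ and $x_1$ that miss $E$. Give it the gradients $g_2,g_1$ at these points, and values large enough for (1.4) to hold at $k=2$ and $k=1$. MSWP involves only values and gradients at the iterates, so the later steps remain acceptable. $\square$

### 4.2. The LS formula

The next theorem disproves the conjecture in [14, Remark 3.2]. It also shows that the condition $\ell<\mu$ in Theorem 3.4 is sharp.

**Theorem 4.3.** *Let $\gamma_3=1$ and $\mu>0$. There are a coercive $f\in C^\infty(\mathbb R^2)$ with bounded Hessian and $\nabla^2f\succeq-\mu I$, and a descent run that converges to a nonstationary point. Each $t_k$ is a global minimizer of $\varphi_k$ and satisfies MSWP for all $\alpha$ and $\lambda$.*

*Proof. One step on a quadratic.* Let $Q(u,v)=\frac12(Kv^2-u^2)$ with $K=\frac72$. At a point with $v>0$ and $u\ne0$, write the gradient as $g=G(-\xi,1)$, where $G=Kv$. Consider a direction

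$$d=D(1,p),\qquad p=\xi+\kappa\xi^3,\qquad\kappa\in J=[6,\tfrac{15}2],\qquad D\xi<0.$$

Then $g^Td=DG\kappa\xi^3<0$. Minimizing $\varphi$ gives the step $s=\Delta(1,p)$, where $\Delta=-G\kappa\xi^3/((K+1)p^2)$.

Put $\rho=1-2\kappa/9\in[-\frac23,-\frac13]$, and mark new quantities with a prime. As $\xi\to0$, uniformly for $\kappa\in J$,

$$G'=G(1+O(\xi^2)),\qquad\xi'=\xi(\rho+O(\xi^2)).\tag{4.3}$$

We have $g'^T(g'-g)=\Delta G'(\xi'+Kp)$ and $-g^Ts=(K+1)p^2\Delta^2$. The LS direction is therefore $d'=-g'+E(1,p)$, where

$$E=\frac{G'(\xi'+Kp)}{(K+1)p^2}=\frac G\xi\Big(\frac{\rho+K}{K+1}+O(\xi^2)\Big).$$

It does not depend on $|D|$. Write $d'=D'(1,p')$. Then $D'$ has the sign of $\xi$, so $D'\xi'<0$, and

$$p'=\xi\Big(\frac{\rho-1}{\rho+K}+O(\xi^2)\Big).$$

Consequently,

$$\kappa'=\frac{p'-\xi'}{\xi'^3}=\frac1{\xi^2}\Big(-\frac{(\rho+2)(\rho+\frac12)}{\rho^3(\rho+K)}+O(\xi^2)\Big).\tag{4.4}$$

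For all small $\xi\ne0$, the pair $(\xi',\kappa')$ depends continuously on $(\xi,\kappa)$, and $0<|\xi'|\le0.7|\xi|$. By (4.4), $\kappa'>\frac{15}2$ when $\kappa=6$, and $\kappa'<6$ when $\kappa=\frac{15}2$.

*The iterates with $k\ge2$.* Fix $G_2=1$ and a small $\xi_2>0$, and regard $\kappa_2\in J$ as a variable. Suppose that on a closed interval $J_n$ we have $\kappa_2,\dots,\kappa_n\in J$, and that $\kappa_n$ maps $J_n$ onto $J$. This holds for $J_2=J$. Then $\kappa_{n+1}$ is continuous on $J_n$ and takes values on both sides of $J$. So it maps some closed subinterval $J_{n+1}$ onto $J$.

Choose $\kappa_2\in\bigcap_nJ_n$. All directions of the resulting sequence are descent directions. By (4.3), its total length is $O(\xi_2)$, and $g_k\to(0,G_*)$ with $G_*>0$. We take $\xi_2$ so small that the sequence stays within distance $1/10$ of $x_2$.

*The first step.* The length of $d_2$ is still free. Choose it so that $w_2=-d_2/g_2$ satisfies $|w_2|^2=r_2/2$. Then $2|w_2|$ is the cosine of the angle between $d_2$ and $-g_2$, so $w_2\to0$ as $\xi_2\to0$. Lemma 4.1 applies with $w=1$ and $w'=w_2$, and gives

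$$\beta=|w_2|^2-r_2=-r_2/2,\qquad g_1=2(1-w_2)g_2/r_2 .$$

It also determines $x_1$. Let $N=g_1-\nabla Q(x_1)$ and $\nu=N/\|N\|$. As $\xi_2\to0$, we have $\|g_1\|\to\infty$, while $g_1/\|g_1\|$, $x_1-x_2$ and $\nu$ all tend to $(0,1)$. We may therefore assume that $\nu^T(x_1-x_2)\ge\frac12$ and that all iterates have $|u|<1$.

Take convex $C^\infty$ functions $\psi_1,\psi_2\geq0$ on $\mathbb R$ such that

- $\psi_1=0$ on $(-\infty,\frac18]$ and $\psi_1'=1$ on $[\frac14,\infty)$;
- $\psi_2=0$ on $[-1,1]$ and $\psi_2''=2$ outside $[-2,2]$.

Define

$$f(x)=Q(x)+\|N\|\,\psi_1\big(\nu^T(x-x_2)\big)+\psi_2(u).$$

This function is coercive, and its Hessian is bounded and at least $-I$. It equals $Q$ near all steps with $k\ge2$, and $\nabla f(x_1)=g_1$. Every $\varphi_k$ is convex with $\varphi_k'(t_k)=0$.

It remains to check (1.4) with $\alpha=\frac12$. For $k\ge2$ it is an equality, since $\varphi_k$ is quadratic on $[0,t_k]$. For $k=1$, the quadratic part of $\varphi_1$ is also stationary at $t_1$, and so gives an equality. The remaining part satisfies the inequality because $\psi_1(\tau)\ge\tau-\frac14\ge\frac12\tau\psi_1'(\tau)$ for $\tau\ge\frac12$. $\square$

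### 4.3. The HS formula

The last example answers the question in [14, Remark 3.3]. The function does not depend on the parameters of the line search, and the steps need not be selected. For $x=(x^{(1)},x^{(2)})$, put

$$u=x^{(1)}+x^{(2)},\qquad v=x^{(2)},\qquad f(x)=\tfrac16u^6+\tfrac14v^4.\tag{4.5}$$

**Theorem 4.4.** *Let $\gamma_2=1$ and let $f$ be given by (4.5). For any $\mu,\alpha,\lambda$ there is $V_0>0$ with the following property. If $x_1$ satisfies*

$$0<v<V_0,\qquad v/40<u<v/20,$$

*then every choice of MSWP steps produces a descent run. The run satisfies (1.7) and converges to a point $x_*$ with $\|g(x_*)\|\ge0.7\|g_1\|$.*

*Proof.* Let $L$ be a Lipschitz constant of $g$ on $\{f\le1\}$. Along a descent direction from a point of this set, every MSWP step satisfies

$$a\le\theta_k\le b,\qquad a=\frac{1-\lambda}{L+\mu},\quad b=\frac2\mu .$$

The lower bound follows from (2.1), and the upper bound from (1.4) and convexity. Put

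$$V_0=\min\{(a/b)^{1/2},(24000\,b)^{-1/2}\}<1,$$

and write $U=u_1$ and $V=v_1$.

*The recurrences.* The vector $e(p)=(1-p,p)$ changes $(u,v)$ at the rates $(1,p)$. We have $g^Te(p)=u^5+pv^3$ and $g=Ge(\pi)$, where

$$G=2u^5+v^3,\qquad\pi=(u^5+v^3)/G.$$

If $d_k=D_ke(p_k)$ is a descent direction, then

$$u_{k+1}-u_k=-\theta_k\frac{u_k^5+p_kv_k^3}{\|e(p_k)\|^2},\qquad v_{k+1}-v_k=p_k(u_{k+1}-u_k).\tag{4.6}$$

Suppose that $p_k\ne0$ and that $u,v>0$ at both ends of the step. Put

$$A_k=\frac{u_{k+1}^5-u_k^5}{u_{k+1}-u_k},\qquad C_k=v_k^2+v_kv_{k+1}+v_{k+1}^2.$$

Then $y_k^Te(p)=(u_{k+1}-u_k)(A_k+pp_kC_k)$, and in particular $d_k^Ty_k\neq0$. The HS direction is orthogonal to $y_k$. Together with (1.2), this gives $d_{k+1}=D_{k+1}e(p_{k+1})$, where

$$p_kp_{k+1}=-\frac{A_k}{C_k},\qquad D_{k+1}=-G_{k+1}\frac{\pi_{k+1}-p_k}{p_{k+1}-p_k}.\tag{4.7}$$

We shall show that $m_k=|p_k|/u_k^2$ is nearly constant on the indices of each parity, whatever the step lengths. By (4.7),

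$$m_km_{k+1}=\frac{5\rho_k}{C_k},\qquad\rho_k=\frac15\sum_{j=-2}^2\Big(\frac{u_{k+1}}{u_k}\Big)^j,\qquad0\le\ln\rho_k\le2\ln^2\frac{u_{k+1}}{u_k},\tag{4.8}$$

where the last bound follows from $\cosh2\tau\le e^{2\tau^2}$.

*The induction.* We claim that for every odd $k$, $D_k<0<p_k$ and

$$0<u_k\le U,\qquad V-2(U-u_k)\le v_k\le V,\tag{4.9}$$

$$|\ln(m_k/m_1)|\le(U-u_k)/(2U).\tag{4.10}$$

This holds for $k=1$, where $p_1=\pi_1\in[0.99,1)$. Assume it for an odd $k$. Then $v_k\ge0.9V$ and $\frac12\le U^2m_k\le2$. With $z=u_k/U\le1$, we also have $p_k/p_1\le z^2e^{(1-z)/2}\le1$.

*The odd step.* The direction $d_k$ is a descent direction, and $\frac12\le\|e(p_k)\|^2\le1$. Since $u_k^5\le V^3z^2$, (4.6) shows that $\delta=u_k-u_{k+1}$ satisfies

$$\frac a3V^3z^2\le\delta\le6bV^3z^2\le\frac{u_k^2}{100U}.\tag{4.11}$$

Also $0<v_k-v_{k+1}\le\delta$. Hence (4.9) holds at $k+1$, $u_{k+1}\ge0.99u_k$, and

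$$\ln\rho_k\le2(\delta/u_{k+1})^2\le\delta/(40U).\tag{4.12}$$

Thus $\rho_k\le1.01$. As $2.43V^2\le C_k\le3V^2$, relations (4.7) and (4.8) give

$$-1\le p_{k+1}<0,\qquad\frac{U^2}{2V^2}\le m_{k+1}\le\frac{5U^2}{V^2},\qquad|p_{k+1}|v_{k+1}^3\ge7u_{k+1}^5.\tag{4.13}$$

By (4.9), $v_{k+1}/V\ge u_{k+1}/U$, so $u_{k+1}^5/v_{k+1}^3<U^5/V^3$. Since $\pi$ is a decreasing function of $u^5/v^3$, we get $\pi_{k+1}>\pi_1\ge p_k$. Therefore $D_{k+1}>0$ by (4.7), and $d_{k+1}$ is a descent direction by (4.13).

*The even step.* Now $\|e(p_{k+1})\|\ge1$. By (4.6), (4.11) and (4.13),

$$0<u_{k+2}-u_{k+1}\le5bU^2Vu_k^2\le\frac{15bU^4}{aV^2}\,\delta\le\frac\delta4 .$$

Also $0<v_{k+1}-v_{k+2}\le\delta/4$. Hence

$$u_k-u_{k+2}\ge\tfrac34\delta,\qquad v_k-v_{k+2}\le2(u_k-u_{k+2}).\tag{4.14}$$

This proves (4.9) at $k+2$, and (4.7) gives $D_{k+2}<0<p_{k+2}$.

The bound (4.12) also holds for $\ln\rho_{k+1}$, and $1\le C_k/C_{k+1}\le(v_k/v_{k+2})^2$. Since $m_{k+2}/m_k=\rho_{k+1}C_k/(\rho_kC_{k+1})$ and $v_{k+2}\ge18U$,

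$$\Big|\ln\frac{m_{k+2}}{m_k}\Big|\le\frac\delta{40U}+2\,\frac{v_k-v_{k+2}}{v_{k+2}}\le\Big(\frac1{30}+\frac29\Big)\frac{u_k-u_{k+2}}U .$$

This proves (4.10) at $k+2$ and completes the induction.

*The limit.* By (4.11) and (4.14), $u_k\to0$. The numbers $v_k$ decrease to some $v_*\ge0.9V$. Hence $x_k$ converges, and the limiting gradient has norm $v_*^3\ge0.729V^3\ge0.7\|g_1\|$.

Finally, (4.7) and (4.13) give, for $k\ge2$,

$$|g_k^Td_k|\ge\frac67\,G_kv_k^3\,|\pi_k-p_{k-1}|\,\frac{|p_k|}{|p_k|+|p_{k-1}|}.$$

Here $\pi_k-p_{k-1}\to1$. The last factor is bounded away from zero, because $m_k$ and $u_k/u_{k-1}$ lie between positive constants. Thus $\inf_k|g_k^Td_k|>0$, which implies (1.7). $\square$

Theorems 3.3, 4.2, 4.3 and 4.4 together give the classification.

**Theorem 4.5.** *Fix $\mu>0$, $\alpha\in(0,\frac12)$, $\lambda\in(\alpha,1)$ and the weights in (1.3). The following statements are equivalent.*

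(i) *For every $n$ and every $f\in C^2(\mathbb R^n)$, every descent run satisfying Assumption A has $\liminf\|g_k\|=0$.*

(ii) *No descent run on a coercive $f\in C^\infty(\mathbb R^2)$ converges to a nonstationary point.*

(iii) *$\gamma_1>0$ and $\gamma_2\le\gamma_1$.*

## 5. FINAL REMARKS

The quadratic term in MSWP makes the steps vanish, and with them the common numerator $g_{k+1}^Ty_k$. This suffices for PRP. In the counterexamples, however, the denominator vanishes as well. Condition (1.6) describes exactly when the descent condition prevents this from causing failure.

Two matters are left open. First, if $C^2$ smoothness is replaced by Assumption B, our results decide every formula in the family except $\gamma_1=\gamma_2=\frac12$, where the proof uses continuity of the Hessian. Second, the runs in Theorems 4.2 and 4.3 use specially chosen starting points and steps. We have proved failure from an open set, for all acceptable steps, only for HS.
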